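# A lower bound for V-cycles on nested non-overlapping Neumann eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the spectral three-grid preconditioner of Ye, Fu, Chung and Huang can be continued as a V-cycle. We take constant permeability, a uniform grid and a coarsening factor $m\ge3$. At most $L$ lowest eigenvectors are kept on each element, and multiple eigenvalues are not split. We prove that, after $J$ coarsenings, every Galerkin V-cycle with nonexpansive smoothers of bounded range has condition number at least $c\exp(cJ/L)$. Hence no fixed number of eigenvectors gives level-independent convergence, even with overlapping smoothers. The order $1/L$ of the exponent is attained in one dimension, and in any dimension by a tensor-product selection of $L$ eigenvectors per direction. If the eigenvectors are selected by thresholds at most $\beta(h/H)^2$, only piecewise constants remain after $O(\sqrt\beta\log\beta)$ levels.

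## 1. Introduction

Coarse spaces built from local eigenvectors make preconditioners for Darcy flow robust, but the direct coarse solve limits their scalability. Ye, Fu, Chung and Huang [1] address this by recursion. On each non-overlapping element, they solve a Neumann eigenproblem inside the previous coarse space and keep the lowest eigenvectors. They analyze and test three grids, find that a modest number of eigenvectors is adequate, and identify a true multigrid version as necessary for larger problems. They leave the asymptotic behavior of the local eigenvalues open.

Recent theory for non-overlapping spectral spaces treats two levels [2, 3], and eigenvalue thresholds are reported to predict multilevel convergence less reliably [4]. For overlapping spectral spaces, Bastian et al. [5, Theorem 3.11] prove an upper bound that is exponential in the number of levels, and find it pessimistic in experiments. On the negative side, the V-cycle with one constant vector per aggregate is known to deteriorate [6, 7]. That explanation rests on the jumps of piecewise constants, and additional eigenvectors can remove those jumps. The recent obstructions in [8] and [9] concern imbalanced Galerkin operators and rough coefficients, respectively.

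The closest precedent comes from physics. In one dimension, the recursion of [1] is a block renormalization group for a particle in a box. White and Noack [10] traced the numerical failure of such schemes to the boundary conditions on the blocks. Martín-Delgado and Sierra [11] then recovered the correct scaling of the first eigenvalue with Neumann conditions, binary blocking and two states. We know of no earlier lower bound that covers an arbitrary number of eigenvectors.

We prove such a bound for the Poisson equation, for coarsening factors $m\ge3$ and selections that do not split multiple eigenvalues. With at most $L$ eigenvectors per element, the effective permeability of the coarse problem grows on average by a factor of at least $1+c/L$ per level. No nonexpansive local smoother can compensate for this. On a bounded coarsest grid, the condition number is therefore at least $c\,h^{-c/L}$, and keeping it bounded requires $L\gtrsim\log(1/h)$. The local eigenvalues inflate at the same guaranteed rate. Thresholds scaled like the true eigenvalues consequently discard every nonconstant function in the end.

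The difficulty is that the eigenvectors on deep levels come from a nonlinear recursion, with no closed form in general. We follow two scalar response functions instead. The main step shows that the recursion cannot keep discarding even modes without also discarding odd ones, which carry the flux through an element.

Section 2 gives the model and an inequality for rational functions. Section 3 defines the spaces and the preconditioner. Section 4 proves the lower bound, and Section 5 examines its sharpness. Section 6 applies it to eigenvalue thresholds.

## 2. Preliminaries

### 2.1. The model problem

Fix $d\ge1$ and an integer $m\ge2$. Throughout, $c$ and $C$ are positive constants depending only on $d$ and $m$. Let $N=1/h=p\,m^J$ with $p\ge2$ and $J\ge1$, and let $W_h$ be the space of real functions on the cells $\{1,\dots,N\}^d$. For unit permeability and a no-flow boundary condition, the scheme of [1] is, up to scaling,
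$$
a(u,v)=(Au,v)=\sum_{e}[u]_e[v]_e,\qquad (u,v)=\sum_x u(x)v(x),
$$
where $[u]_e$ is the jump across the internal face $e$. We write $a(v)=a(v,v)$ and $\|v\|^2=(v,v)$. The form $a_K$ includes only the faces internal to $K$. Error operators and $a$-orthogonal projections act on $W_h/\mathbb R$, with norm $\|v\|_a=a(v)^{1/2}$.

### 2.2. Tails of parallel sums

Let $\mathcal S$ be the class of finite sums
$$
F(t)=\alpha_\infty+\sum_i\frac{\alpha_i}{\lambda_i+t},\qquad t>0,\quad \alpha_\infty>0,\quad \alpha_i,\lambda_i\ge0 .
$$
For $\Lambda>0$, define the tail
$$
\tau_\Lambda(F)=\alpha_\infty+\sum_{\lambda_i\ge\Lambda}\alpha_i/\lambda_i .
$$
It is additive and positively homogeneous, and $\tau_\Lambda(F)\le2F(\Lambda)$. The terms of $F(t)$ with $\lambda_i<\Lambda$ sum to at least $F(t)-\tau_\Lambda(F)$.

We need the tail of the parallel sum $F:G=(1/F+1/G)^{-1}$ of network theory (cf. [12]). Associate with $F$ the forms
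$$
\mathcal A_F(x)=x_\infty^2+\sum_i\lambda_ix_i^2,\qquad \mathcal M_F(x)=\sum_ix_i^2,\qquad f(x)=\sqrt{\alpha_\infty}\,x_\infty+\sum_i\sqrt{\alpha_i}\,x_i .
$$
Then $1/F(t)=\min\{\mathcal A_F+t\mathcal M_F: f=1\}$. Define $\mathcal A_G(y)$, $\mathcal M_G(y)$ and $g(y)$ likewise.

On the space $\mathcal H=\{(x,y):f(x)=g(y)\}$, let $z=f=g$, $\mathcal A=\mathcal A_F+\mathcal A_G$ and $\mathcal M=\mathcal M_F+\mathcal M_G$. Then $1/F+1/G=\min\{\mathcal A+t\mathcal M:z=1\}$. Since $\mathcal A+\mathcal M$ is positive definite, $\mathcal H$ has a basis $\{\psi\}$ that is orthogonal for both forms, and
$$
(F:G)(t)=\sum_\psi\frac{z(\psi)^2}{\mathcal A(\psi)+t\mathcal M(\psi)} .
$$
Thus $F:G\in\mathcal S$. Its tail is $\sum z(\psi)^2$, taken over the $\psi$ with $\mathcal A(\psi)\ge\Lambda\mathcal M(\psi)$ and normalized by $\mathcal A(\psi)=1$.

Take such a $\psi=(x,y)$ and put $s=\mathcal M(\psi)\le1/\Lambda$. The functional $\mathcal M(\psi,\cdot)-s\mathcal A(\psi,\cdot)$ vanishes on $\mathcal H$, so it equals $\nu(f-g)$ for some $\nu$. Hence
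$$
(1-s\lambda_i)x_i=\nu\sqrt{\alpha_i},
$$
and the analogous identity holds for $y$ with $-\nu$.

Split $f=f_<+f_\ge$, where $f_<$ collects the coordinates with $\lambda_i<\Lambda$, and split $g$ likewise. On these coordinates $1-s\lambda_i>0$, so $f_<(x)g_<(y)\le0$. It follows that $z(\psi)$ lies between $f_\ge(x)$ and $g_\ge(y)$, and therefore
$$
z(\psi)^2\le f_\ge(x)^2+g_\ge(y)^2 .
$$
We have $f_\ge^2\le\tau_\Lambda(F)\mathcal A$ and $g_\ge^2\le\tau_\Lambda(G)\mathcal A$. Summing over the $\mathcal A$-orthonormal vectors $\psi$ by Bessel's inequality gives the following.

**Lemma 2.1.** *If $F,G\in\mathcal S$, then $F:G\in\mathcal S$ and $\tau_\Lambda(F:G)\le\tau_\Lambda(F)+\tau_\Lambda(G)$ for all $\Lambda>0$.*

## 3. Nested coarse spaces and the multigrid preconditioner

The elements of level $k\le J$ are the cubes with $n_k=m^k=H_k/h$ cells per side that tile the domain. Set $W_0=W_h$. On each level-$k$ element $K$, following [1], solve
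$$
\Phi\in W_{k-1}(K):\qquad a_K(\Phi,v)=\lambda(\Phi,v)\quad\forall v\in W_{k-1}(K). \tag{1}
$$
We have dropped the constant weight on the right. Let $W_k(K)$ be spanned by all eigenvectors with $\lambda\le B_k$, where $B_k\ge0$, and put $W_k=\bigoplus_KW_k(K)$. We call this a *spectral hierarchy*. The numbers $B_k$ are arbitrary. Both selection strategies of [1] are therefore included, provided that no multiple eigenvalue is split.

For $d=1$, write $V_k\subset\mathbb R^{n_k}$ for the retained local space and $U_k=V_{k-1}\oplus\dots\oplus V_{k-1}$ for the space in which (1) is solved. Both are invariant under reflection. Let $0=\lambda_0(U_k)<\lambda_1(U_k)\le\cdots$ be the eigenvalues, and let $\Lambda_k$ be the smallest discarded one, with $\Lambda_k=\infty$ if none is discarded.

For $d>1$, we also consider the *tensor hierarchy* $W_k(K)=V_k^{\otimes d}$. It too is spanned by eigenvectors of (1), though not necessarily by the lowest ones.

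A spectral hierarchy contains the one-dimensional hierarchy with the same thresholds. To see this, average over $d-1$ coordinates in $K$. This is an orthogonal projection for both forms in (1). By induction, it maps $W_{k-1}(K)$ onto the copy of $U_k$ inside $W_{k-1}(K)$. It therefore preserves the eigenspaces of (1), and on its range (1) is the one-dimensional problem. For tensor hierarchies the averaging property is immediate.

**Lemma 3.1.** *In a spectral or tensor hierarchy, averaging a function of $W_k(K)$ over any $d-1$ coordinates gives an element of $V_k$. Moreover, $1+d(\dim V_k-1)\le\dim W_k(K)$.*

Let $Q_k$ and $\Pi_k$ be the projections onto $W_k$ that are orthogonal for $(\cdot,\cdot)$ and $a$, respectively. A smoother is a linear map $Z_k:W_k\to W_k$, playing the role of $\mathsf M^{-1}$ in [1]. Its error operator is $S_k=I-Z_kQ_kA$. We assume the following for an integer $b\ge1$.

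* **(S1)** $\|S_k\|_a\le1$.
* **(S2)** $(Z_ku,v)=0$ whenever $u$ and $v$ are supported in level-$k$ elements whose indices in the $x_1$-direction differ by more than $b$.

Condition (S1) follows from the usual assumption that $\mathsf M+\mathsf M^\intercal-\mathsf A$ is positive semidefinite. Condition (S2) allows any fixed number of block Jacobi, polynomial, colored Gauss–Seidel or overlapping Schwarz steps (additive or colored), with exact or incomplete solves on blocks of boundedly many elements.

Postsmoothing with $Z_k^\intercal$ and solving exactly on level $J$ gives the V-cycle preconditioner $\mathsf P$:
$$
I-\mathsf P^{-1}A=E^*E,\qquad E=(I-\Pi_J)S_{J-1}\cdots S_0 . \tag{2}
$$
For $J=2$, this is Algorithm 1 of [1]. Since $E$ is singular, $\lambda_{\max}(\mathsf P^{-1}A)=1$ and $\operatorname{cond}(\mathsf P^{-1}A)=(1-\|E\|_a^2)^{-1}$.

## 4. Analysis

Sections 4.1–4.3 concern the one-dimensional spaces $V_k$. We return to $d$ dimensions in Section 4.4.

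### 4.1. The resistance of an element

Define $r_k$ and $\rho_k$ by
$$
\frac1{r_k}=\min\{a(v)+(1-v(n_k))^2:\ v\in V_k,\ v(1)=0\},\qquad \rho_k=\frac{r_k}{n_k}, \tag{3}
$$
and let $\chi_k$ be the minimizer. Thus $r_k$ is the resistance of an element together with the next face, and $1/\rho_k$ is the effective permeability on level $k$. In terms of the orthonormal eigenvectors $\phi$ in $U_k$,
$$
r_k=1+\sum_{0<\lambda<\Lambda_k}\frac{(\phi(1)-\phi(n_k))^2}{\lambda}.
$$
Resistances in series add, so replacing $V_k$ by $U_k$ in (3) gives the resistance $mr_{k-1}$. Hence
$$
\Delta_k:=n_k(\rho_{k-1}-\rho_k)=\sum_{\lambda\ge\Lambda_k}\frac{(\phi(1)-\phi(n_k))^2}{\lambda}\ge0 . \tag{4}
$$
This is the residual flexibility of component mode synthesis [13]. Note that $\rho_0=1$ and $r_k\ge1$.

For $v\in U_k$, let $v_j$ be constant on each level-$j$ interval and equal to $v$ on its first cell. By (3), $|v_j-v_{j+1}|^2\le mr_ja_K(v)$ on each interval $K$ of level $j+1$. Thus $\|v_j-v_{j+1}\|^2\le n_{j+1}^2\rho_ja(v)$, and telescoping gives
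$$
\|v-v(1)\|\le\sigma_k\,a(v)^{1/2},\qquad \sigma_k:=\sum_{j<k}n_{j+1}\sqrt{\rho_j}. \tag{5}
$$
Next, consider the function that equals $i+\chi_{k-1}$ on the $i$-th subinterval. Its energy is at most $m/r_{k-1}$, and its squared distance from the constants is at least $n_k(m^2-1)/12$. Together with (5), this gives
$$
\sigma_k^{-2}\le\lambda_1(U_k)\le\frac{16}{n_k^2\rho_{k-1}} . \tag{6}
$$

A bound on the dimension forces the cutoffs to fall. If $\dim V_i\le L\le m^q$ for all $i$, then
$$
\min_{s\le i\le s+q}\Lambda_i\le\lambda_1(U_s)\qquad(1\le s\le J-q). \tag{7}
$$
Indeed, suppose that all these cutoffs exceed $t=\lambda_1(U_s)$. Let $1+\nu_i$ count the eigenvalues in $U_i$ that are at most $t$; all of them are retained. Joining $m$ functions from their span without jumps gives a subspace of $U_{i+1}$ of dimension at least $1+m\nu_i$, on which $a(v)\le t\|v\|^2$. Hence $\nu_{i+1}\ge m\nu_i$. This yields $\dim V_{s+q}\ge1+m^q>L$, a contradiction.

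### 4.2. A recursion for the response functions

For $t>0$, define
$$
X_k(t)=1+\sum_{\lambda<\Lambda_k}\frac{(\phi(1)+\phi(n_k))^2}{\lambda+t},\qquad
Y_k(t)=1+\sum_{\lambda<\Lambda_k}\frac{(\phi(1)-\phi(n_k))^2}{\lambda+t}.
$$
Let $\widehat X_k,\widehat Y_k$ be the same expressions with all eigenvalues included. Put
$$
M_k^-=\min(X_k,Y_k),\qquad M_k^+=\max(X_k,Y_k).
$$

Attach terminal values $y,y'$ to an element, and consider on $V_k\times\mathbb R^2$ the form
$$
a(v)+t\|v\|^2+2(v(1)-y)^2+2(v(n_k)-y')^2 .
$$
The functionals $y+y'$ and $y-y'$ have squared dual norms $X_k$ and $Y_k$, and they are orthogonal by reflection. The minimum over $v$ is therefore $(y+y')^2/X_k+(y-y')^2/Y_k$.

Minimizing over a terminal shared by two neighbors reproduces the squared jump between them. Consequently, $\widehat X_k$ and $\widehat Y_k$ are the squared dual norms of $y_0+y_m$ and $y_0-y_m$ for the form
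$$
\mathcal E(y)=\sum_{i=1}^m\left(\frac{(y_{i-1}+y_i)^2}{X_{k-1}}+\frac{(y_{i-1}-y_i)^2}{Y_{k-1}}\right).
$$
Substitute $y_i=\sum_{j=0}^m\alpha_j\cos(\pi ij/m)$. Discrete orthogonality gives $\mathcal E=\sum_j4\alpha_j^2/(w_jg_j)$, where $w_0=w_m=1/m$, $w_j=2/m$ otherwise, and
$$
\frac1{g_j}=\frac{\cos^2(\pi j/2m)}{X_{k-1}}+\frac{\sin^2(\pi j/2m)}{Y_{k-1}} .
$$
Hence
$$
\widehat X_k=\sum_{j\text{ even}}w_jg_j,\qquad \widehat Y_k=\sum_{j\text{ odd}}w_jg_j . \tag{8}
$$
In each sum the weights add to one, so both functions lie between $M^-_{k-1}$ and $M^+_{k-1}$. Using $\tau_\Lambda(F)\le2F(\Lambda)$, we obtain
$$
M_k^+\le M_{k-1}^+,\qquad M_k^-(t)\ge M_{k-1}^-(t)-2M_{k-1}^+(\Lambda_k). \tag{9}
$$
The last term is omitted if $\Lambda_k=\infty$.

Formula (8) also gives $X_k\le X_{k-1}/m+Cr_{k-1}$, and $X_0=1+4/t$. Keeping only the constant mode for the lower bound on $X_s$, and using (6) for $Y_s$, we find
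$$
\frac4{n_st}\le X_s(t)\le\frac4{n_st}+1+C\sum_{i<s}m^{i-s}r_i,\qquad
\frac{r_s}{1+t\sigma_s^2}\le Y_s(t)\le r_s . \tag{10}
$$

We now control the discarded even modes by the odd ones. Let $m\ge3$ and $\Lambda=\Lambda_k<\infty$. If $j$ is even and $0<j<m$, then
$$
\frac1{g_j}=\frac{\omega}{g_{j-1}}+\frac{1-\omega}{g_{j+1}}
$$
for some $\omega\in(0,1)$ depending only on $j$ and $m$. Both neighboring indices are odd. Lemma 2.1, (8) and (4) therefore give
$$
\tau_\Lambda(g_j)\le C\big(\tau_\Lambda(g_{j-1})+\tau_\Lambda(g_{j+1})\big)\le C\tau_\Lambda(\widehat Y_k)=C(1+\Delta_k).
$$
These interior even indices have total weight $1-1/m$ for odd $m$ and $1-2/m$ for even $m$. In both cases this is at least $1/2$. Summing over them,
$$
X_k(t)\ge\sum w_j\big(g_j(t)-\tau_\Lambda(g_j)\big)\ge\tfrac12M^-_{k-1}(t)-C(1+\Delta_k).
$$
Also $Y_k\ge\widehat Y_k-\Delta_k\ge M_{k-1}^--\Delta_k$. If $\Lambda_k=\infty$, then simply $M_k^-\ge M_{k-1}^-$. We have proved the key inequality.

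**Lemma 4.1.** *If $m\ge3$, then $M_k^-(t)\ge\frac12M_{k-1}^-(t)-C(1+\Delta_k)$ for all $k\ge1$ and $t>0$.*

### 4.3. Decay of the resistance

Let $m\ge3$ and $\dim V_i\le L$ for all $i$. Put $\varepsilon=\eta/L$ with $0<\eta\le1/10$. Our aim is to show that $\rho_k\le e^{1-\varepsilon k}$ for all $k$, once $\eta$ is small in terms of $m$. All constants below are independent of $\eta$.

Suppose that $k$ is the first level on which this fails, and write $\rho=\rho_k$. Then
$$
k>1/\varepsilon,\qquad \rho\le\rho_i\le\rho\,e^{\varepsilon(k-i)}\quad(0\le i\le k). \tag{11}
$$
Let $k_0=\lceil k-1/(2\varepsilon)\rceil\ge k/2$. For any fixed $C$, all levels within $C\log(2L)$ of $k$ are at least $k_0$ when $\eta$ is small. We use this finitely many times and choose $\eta$ last.

*Step 1: the size of the response.* For $k_0\le s\le k$, (11) gives $\rho n_s\le r_s\le2\rho n_s$ and $\sigma_s\le C\sqrt\rho\,n_s$. It also bounds the sum in (10) by $C\rho n_s$. Write $t_\xi=1/(\rho\xi^2)$. For $s,i\in[k_0,k]$, we obtain
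$$
M_s^-(t_\xi)\ge c_1\rho\xi\qquad\text{if }n_s\le\xi<mn_s, \tag{12}
$$
$$
M_i^+(t_\xi)\le C\rho\xi(1+\xi/n_i)\qquad\text{if }\xi\ge n_{k_0}. \tag{13}
$$
The first bound is immediate from (10). For the second, apply (10) on the largest level $s\le i$ with $n_s\le\xi$, and use $M_i^+\le M_s^+$. Fix $C_1\ge c_1$ such that the right side of (13) is at most $C_1\rho\xi$ whenever $\xi\le mn_i$.

*Step 2: a level on which the cutoff falls quickly.* Put $\xi_i=(\rho\Lambda_i)^{-1/2}$, with $\xi_i=0$ if $\Lambda_i=\infty$. By (6), (7) and (11),
$$
\xi_i\le Cn_ie^{\varepsilon(k-i)/2},\qquad \max_{1\le i\le k}\xi_i\ge\frac{n_k}{4mL}.
$$
Let $\gamma=5/2$, and choose $j\in[1,k]$ to maximize $\gamma^{-j}\xi_j$. Since $m/\gamma\ge6/5$,
$$
\xi_i\le\gamma^{i-j}\xi_j\quad(1\le i\le k),\qquad \xi_j\ge\Big(\frac65\Big)^{k-j}\frac{n_j}{4mL}. \tag{14}
$$
Because $e^{\varepsilon/2}\le e^{1/20}<6/5$, the upper and lower bounds on $\xi_j$ imply $k-j\le C\log(2L)$. Hence $j\ge k_0$ and $\xi_j\le C_2n_j$, with $C_2\ge1$.

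*Step 3: resistance is lost near level $j$.* Let $q$ be a positive integer, to be fixed in terms of $m$, such that
$$
\delta:=8(C_1/c_1)\gamma^{-q}\le1/C_2.
$$
Put $\xi=\delta\xi_j$ and $t=t_\xi=\Lambda_j/\delta^2$. Choose $s$ with $n_s\le\xi<mn_s$. Then $s\le j$ and $j-s\le C(q+\log(2L))$. For small $\eta$, we may thus assume that $n_s/(4mL)\ge n_{k_0}$ and $j-q\ge k_0$.

By (12), $M_s^-(t)\ge8C_1\gamma^{-q}\rho\xi_j$. For $s<i\le j-q$, the length $\zeta_i=\gamma^{i-j}\xi_j$ satisfies
$$
\xi_i\le\zeta_i,\qquad n_s/(4mL)\le\zeta_i\le\xi<mn_{i-1}.
$$
The function $M^+_{i-1}$ is nonincreasing, so (13) gives $M_{i-1}^+(\Lambda_i)\le C_1\rho\zeta_i$. Apply (9) on these levels and sum the geometric series. With $s'=\max(s,j-q)$, this yields
$$
M_{s'}^-(t)\ge4C_1\gamma^{-q}\rho\xi_j .
$$
On the remaining levels, of which there are at most $q$, apply Lemma 4.1:
$$
M_j^-(t)\ge4C_1\,5^{-q}\rho\xi_j-C\sum_{j-q<i\le j}(1+\Delta_i).
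$$

On the other hand, every eigenvalue retained on level $j$ satisfies $(\lambda+\Lambda_j)/(\lambda+t)\le2\delta^2$. Hence (13) gives
$$
M_j^-(t)\le1+2\delta^2M_j^+(\Lambda_j)\le1+C(25/4)^{-q}\rho\xi_j,
$$
with $C$ independent of $q$. Since $25/4>5$, we can now fix $q$ so large that the last two estimates imply
$$
\rho\xi_j\le C\Big(1+\sum_{j-q<i\le j}\Delta_i\Big). \tag{15}
$$

*Step 4: the loss contradicts (11).* By (4) and (11),
$$
\sum_{j-q<i\le j}\Delta_i\le n_j(\rho_{j-q}-\rho)\le2\varepsilon(k-j+q)\rho n_j .
$$
Moreover, $\rho n_j\ge e^{-k/10}3^{k/2}\ge k>1/\varepsilon$. Inserting these estimates and (14) into (15) gives
$$
(6/5)^{k-j}\le C\eta\,(k-j+1).
$$
For sufficiently small $\eta$, this fails for every value of $k-j\ge0$. The contradiction proves the decay.

**Lemma 4.2.** *Let $m\ge3$. There is $\eta\in(0,1/10]$, depending only on $m$, with the following property. If $\dim V_k\le L$ for all $k$, then $\rho_k\le\exp(1-\eta k/L)$ for all $k$.*

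### 4.4. The condition number

We start with a comparison of multiplicative and additive corrections, in the spirit of [14]. Suppose that $\|I-T_i\|_a\le1$ for $i=1,\dots,R$, and set $\epsilon_i^2=a(T_iu,u)$. Then $\|T_iu\|_a$ and $\|T_i^*u\|_a$ are at most $\sqrt2\,\epsilon_i$.

Let $u_0=u$ and $u_i=(I-T_i)u_{i-1}$. The identity $u_i-u=(I-T_i)(u_{i-1}-u)-T_iu$ gives $\|u_i-u\|_a\le\sqrt2\sum_{j\le i}\epsilon_j$. Therefore
$$
a(u-u_R,u)=\sum_i\big(\epsilon_i^2+a(u_{i-1}-u,T_i^*u)\big)\le\Big(\sum_i\epsilon_i\Big)^2. \tag{16}
$$
We apply this to the factors of $E^*E$ in (2), with
$$
Au=f,\qquad f(x)=\operatorname{sign}\big((N+1)/2-x_1\big).
$$
Here $a(u)=N^{d-1}\sum_{i=1}^{N-1}\min(i,N-i)^2\ge cN^{d+2}$.

Let $g=g(x_1)$ have mean zero and $|g|\le1$, and suppose that its partial sums along $x_1$ are bounded in absolute value by $w$. We claim that
$$
\|g\|_{-k}:=\sup_{v\in W_k/\mathbb R}\frac{(g,v)}{\|v\|_a}\le N^{d/2}\big(\sigma_k+w\sqrt{\rho_k}\big). \tag{17}
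$$
Averaging over $x_2,\dots,x_d$ preserves $(g,v)$ and does not increase $a(v)$. By Lemma 3.1, it thus suffices to take $d=1$. With $v_k$ as in Section 4.1, (5) gives $(g,v-v_k)\le\sqrt N\sigma_k\|v\|_a$. Summation by parts and (3) give $(g,v_k)\le w\sqrt{N/n_k}\sqrt{r_k}\,\|v\|_a$. This proves (17).

For $k<J$, consider the quadratic form $\mathfrak z(g)=(Z_kQ_kg,Q_kg)$ on functions of mean zero. The operator $T=I-S_k$ satisfies $T=\Pi_kT\Pi_k$, and $\mathfrak z(Av)=a(Tv,v)$. Hence (S1) implies
$$
0\le\mathfrak z(g)\le2\|g\|_{-k}^2 .
$$
Let $f_i$ be the restriction of $f$ to the cells with
$$
\big\lceil\min(x_1,N+1-x_1)/(bn_k)\big\rceil=i.
$$
These sets of cells are unions of level-$k$ elements, and each $f_i$ has mean zero. By (S2), $\mathfrak z$ has no cross terms between $f_i$ and $f_{i'}$ when $|i-i'|\ge2$. Signs can therefore be changed freely within each parity class, and
$$
\mathfrak z(f)\le2\,\mathfrak z\Big(\sum_i(-1)^if_{2i}\Big)+2\,\mathfrak z\Big(\sum_i(-1)^if_{2i+1}\Big)\le8N^d\big(\sigma_k+bn_k\sqrt{\rho_k}\big)^2 .
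$$
The last step uses (17), since both alternating functions have partial sums bounded by $bn_k$. This estimate covers presmoothing and postsmoothing. For the coarsest solve, (17) gives
$$
a(\Pi_Ju,u)=\|f\|_{-J}^2\le N^d\big(\sigma_J+N\sqrt{\rho_J}\big)^2.
$$

Suppose now that $\rho_k\le D\vartheta^{-k}$ for all $k$, where $1\le\vartheta\le m$. Then $\sigma_k\le C\sqrt D\,n_k\vartheta^{-k/2}$. The sum in (16) is dominated by a geometric series and is at most $CN^{d/2}\sqrt D\,\vartheta^{-J/2}(N+bn_J)$. Dividing its square by $a(u)$ bounds $\lambda_{\min}(\mathsf P^{-1}A)$ from above, so
$$
\operatorname{cond}(\mathsf P^{-1}A)\ge\frac{c\,\vartheta^J}{D(1+b/p)^2}. \tag{18}
$$
Lemma 4.2 supplies $D=e$ and $\vartheta=e^{\eta/L}$, and we arrive at the main result.

**Theorem 4.3.** *Let $m\ge3$. Consider a spectral or tensor hierarchy with $\dim V_k\le L$ for all $k$. This includes every spectral hierarchy with at most $L$ eigenvectors per element. Every V-cycle (2) whose smoothers satisfy (S1) and (S2) obeys*
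$$
\operatorname{cond}(\mathsf P^{-1}A)\ge\frac{c}{(1+b/p)^2}\exp\Big(\frac{cJ}{L}\Big),
$$
*where $c>0$ depends only on $d$ and $m$.*

The dependence on $b/p$ matters for weak scaling. If the coarsest grid grows with the number of processes, a fixed amount of additional smoothing has asymptotically no effect on this bound.

## 5. Sharpness and examples

### 5.1. An upper bound for a patch smoother

A *patch* is the union of the level-$(k+1)$ elements around a vertex. Color the patches by their vertex indices modulo $3$. On level $k$, solve exactly in $W_k$ on the patches, one color after another. This smoother satisfies (S1), and it satisfies (S2) with $b\le C$.

Assume that $W_k(K)\supset V_k^{\otimes d}$ for some one-dimensional hierarchy with $\|\chi_k\|^2\le Cn_k$. On the line, number the level-$k$ intervals $K_1,\dots,K_P$. For $0<i<P$, let $R_i$ equal $0$ to the left of $K_i$, $\chi_k$ on $K_i$, and $1$ to its right. Put $R_0=1$ and $R_P=0$. With $\bar v_i$ the mean of $v$ on $K_i$, define
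$$
I_kv=\sum_{i=1}^P\bar v_i(R_{i-1}-R_i)=\bar v_1+\sum_{i=1}^{P-1}(\bar v_{i+1}-\bar v_i)R_i .
$$
Then $I_0=I$ and $\|I_kv\|\le C\|v\|$. The jumps of different $R_i$ have disjoint supports, so
$$
a(I_kv)=r_k^{-1}\sum_i(\bar v_{i+1}-\bar v_i)^2\le C\rho_k^{-1}a(v).
$$
In $d$ dimensions, $u_k=I_k^{\otimes d}v\in W_k$ consequently satisfies $a(u_k)\le C\rho_k^{-1}a(v)$.

To localize $u_k-u_{k+1}$, write
$$
I_k^{\otimes d}-I_{k+1}^{\otimes d}=\sum_{\mu=1}^dI_{k+1}^{\otimes(\mu-1)}\otimes(I_k-I_{k+1})\otimes I_k^{\otimes(d-\mu)}.
$$
Each term depends only on the level-$k$ means $\bar v$. In the $\mu$-th term, expand $\bar v$ along each row in direction $\mu$ into a constant and step functions. The constant is annihilated, and we obtain
$$
u_k-u_{k+1}=\sum_F[\bar v]_F\,\omega_F,
$$
where $F$ runs over the internal faces of level $k$.

Each $\omega_F\in W_k$ is supported in a patch near $F$. It is a product of $d$ factors, each with squared norm at most $Cn_k$ and energy at most $C/(n_k\rho_{k+1})$. Thus $a(\omega_F)\le Cn_k^{d-2}/\rho_{k+1}$. Cauchy–Schwarz gives $\sum_Fn_k^{d-2}[\bar v]_F^2\le Ca(v)$. By bounded overlap, any partial sum of these terms has energy at most $Ca(v)/\rho_{k+1}$.

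We now use the identity of Xu and Zikatanov [15]. If $E=(I-P_R)\cdots(I-P_1)$, where the $P_i$ are $a$-orthogonal projections onto subspaces that span the whole space, then
$$
\frac1{1-\|E\|_a^2}=1+\sup_{a(v)=1}\ \inf_{\substack{\sum v_i=v\\ v_i\in\operatorname{ran}P_i}}\ \sum_ia\Big(P_i\sum_{j>i}v_j\Big).
$$
In our decomposition, each sum $\sum_{j>i}v_j$ is $u_{k+1}$ plus some of the level-$k$ terms. There are at most $3^d$ colors per level, so
$$
\operatorname{cond}(\mathsf P^{-1}A)\le C\sum_{k=1}^J\rho_k^{-1}. \tag{19}
$$

### 5.2. The order of the exponent

Choose $\Lambda_k=\lambda_L(U_k)$, and keep everything if $\dim U_k\le L$. Then $\dim V_k\le L$. We show by induction that, for a constant $C_3$ and all sufficiently large $L$,
$$
\rho_k\ge(1-C_3/L)\rho_{k-1}. \tag{20}
$$
Let $q=\lfloor\log_mL\rfloor$. Take $L>C_3$ so large that $q\ge1$ and $(1-C_3/L)^q\ge1/2$. Nothing is discarded for $k\le q$.

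For $k>q$, put $s=k-q$. The induction hypothesis gives $\rho_s\le2\rho_{k-1}$ and $\rho_i\le2^{s-i}\rho_s$ for $i\le s$. In particular, $\sigma_s^2\le Cn_sr_s$.

Require $v\in U_k$ to vanish on the first cell of each level-$s$ interval. These are at most $L$ conditions, and under them (5) gives $\|v\|^2\le\sigma_s^2a(v)$. Hence $\Lambda_k\ge\sigma_s^{-2}$. If anything is discarded, (4) and (8)–(10) yield
$$
\Delta_k\le2\widehat Y_k(\Lambda_k)\le2M_s^+(\sigma_s^{-2})\le Cr_s\le\frac CL\,n_k\rho_{k-1}.
$$
The last constant does not depend on $C_3$, so we may take it as $C_3$. This proves (20).

It follows that $\rho_k\ge e^{-Ck/L}$ and $\|\chi_k\|^2\le\sigma_k^2/r_k\le Cn_k$, so (19) applies. For the finitely many smaller values of $L$, apply (19) to the piecewise constants, for which $\chi_k=0$ and $\rho_k=m^{-k}$. Combining this with Theorem 4.3 gives a two-sided estimate.

**Theorem 5.1.** *Let $m\ge3$ and $L\ge1$. For the tensor hierarchy with $\Lambda_k=\lambda_L(U_k)$ and the patch smoother,*
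$$
c\,e^{cJ/L}\le\operatorname{cond}(\mathsf P^{-1}A)\le CJ\,e^{CJ/L}.
$$
*This hierarchy keeps at most $L^d$ eigenvectors per element. For $d=1$ it is the hierarchy of [1].*

### 5.3. An explicit rate for four eigenvectors

The scalability tests of [1] keep four eigenvectors in three dimensions. By Lemma 3.1, a spectral hierarchy of this size has $\dim V_k\le2$. A retained positive eigenvalue $\lambda$ in $U_k$ is then simple.

The inverse of the matrix of $\mathcal E$ is the Gram matrix of the terminal functionals, so its residue at $t=-\lambda$ has rank at most one. Thus at most one $g_j$ has a pole there, and (8) gives
$$
r_k-1\le\max_{j\text{ odd}}w_jg_j(0)=\frac{m\,r_{k-1}}{\theta_m},\qquad \theta_m=\frac{m^2}{2}\sin^2\frac{\pi}{2m}.
$$
Therefore $\rho_k\le C\theta_m^{-k}$, and (18) holds with $\vartheta=\theta_m$. For example, $\theta_3=9/8$, and $\theta_7\approx1.21$ for the subdivision factor used in those tests.

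### 5.4. Binary coarsening

The assumption $m\ge3$ cannot be dropped. The exception is essentially the two-state scheme of [11], and we verify it in our setting.

Let $m=L=2$. The cosine eigenvectors on four cells give $r_2=5/2+\sqrt2>3$. If $r_{k-1}>1$, the nonconstant eigenvector in $V_{k-1}$ is odd and has nonzero end values. Call its eigenvalue $\lambda$.

The even eigenvalues in $U_k$ are $0$ and $\lambda$. The odd ones arise from a positive rank-one perturbation and satisfy $0<\mu_1<\lambda<\mu_2$. Since $\widehat Y_k=2(X_{k-1}:Y_{k-1})$, Lemma 2.1 gives
$$
1+\Delta_k=\tau_{\mu_2}(\widehat Y_k)\le4.
$$
Thus $r_k-3\ge2(r_{k-1}-3)$ for $k\ge3$, and $\rho_k\ge1/5$ on all levels. By (19), the tensor hierarchy with the patch smoother has condition number at most $CJ$.

## 6. Application to eigenvalue thresholds

The smallest positive Neumann eigenvalue of a level-$k$ element, computed on the fine grid, is at most $\pi^2n_k^{-2}$. We now compare it with the eigenvalues of (1). Let $m\ge3$ and $\dim V_k\le L$ for all $k$.

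Take $v\in W_{k-1}(K)$, and let $\bar v_s$ be its elementwise mean on level $s$. Consider a row of $m$ level-$s$ elements inside a level-$(s+1)$ element $K'\subset K$. By Lemma 3.1, the transverse average of $v$ on this row belongs to $U_{s+1}$. Its energy is at most $n_s^{1-d}a_{K'}(v)$. By (5), the element means in the row differ by at most $2\sigma_{s+1}n_s^{-d/2}a_{K'}(v)^{1/2}$.

Any two level-$s$ elements of $K'$ are joined by at most $d$ rows. Hence $\|\bar v_s-\bar v_{s+1}\|\le C\sigma_{s+1}a_K(v)^{1/2}$. Summing over $s<k$ and using Lemma 4.2 gives
$$
\|v-\bar v_k\|^2\le Cn_k^2e^{-\eta k/L}a_K(v).
$$
This bounds every positive eigenvalue of (1) from below.

Now suppose that $B_k\le\beta n_k^{-2}$ with $\beta\ge2$. This is the scaling that keeps a bounded number of the true Neumann eigenvalues. By the min–max principle,
$$
\lambda_j(U_k)\ge4\sin^2\frac{\pi j}{2n_k}\ge\frac{4j^2}{n_k^2},
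$$
so we may take $L=\lfloor1+\sqrt\beta/2\rfloor$. Every positive eigenvalue then exceeds $B_k$ from a level $k_*\le C\sqrt\beta\log\beta$ onward. In particular, $\rho_k\le m^{k_*-k}$ for all $k$, and (18) applies with $\vartheta=m$. For the upper bound, apply (19) to the piecewise constants. We collect these conclusions.

**Theorem 6.1.** *Let $m\ge3$, and consider a spectral hierarchy.*

1. *If at most $L$ eigenvectors are kept per element, every positive eigenvalue of (1) on level $k$ is at least $c\,e^{ck/L}(h/H_k)^2$.*
2. *Suppose that $B_k\le\beta(h/H_k)^2$ for all $k$, with $\beta\ge2$. There is $k_*\le C\sqrt\beta\log\beta$ such that $W_k$ consists of the piecewise constants for $k_*\le k\le J$. Every V-cycle satisfying (S1) and (S2) has*
$$
\operatorname{cond}(\mathsf P^{-1}A)\ge\frac{c\,m^{-k_*}}{(1+b/p)^2}\,\frac{H_J}{h},
$$
*and the patch smoother achieves $\operatorname{cond}(\mathsf P^{-1}A)\le CH_J/h$.*

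## 7. Conclusion

For coarsening factors of at least three and unsplit eigenspaces, the recursion of [1] cannot give a level-independent V-cycle with a fixed number of eigenvectors and nonexpansive smoothers of bounded range. The obstruction is already present for constant permeability. It is asymptotic in the number of levels, so it does not conflict with the three-grid results of [1].

The order of the exponent is optimal in one dimension and for tensor hierarchies. For the lowest $L$ eigenvectors in $d\ge2$, we have proved only the lower bound, and the true growth may be faster. Overlapping spectral spaces, W-cycles and Krylov-accelerated cycles are not covered.
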